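# Redundancy and Capacity for On-Line Learning When the Features Depend on Past Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*—The redundancy capacity theorem of Shayovitz and Feder holds for a fixed feature sequence, which may be the output of a finite state machine. We ask what happens when the machine reads the labels. Consider any memoryless hypotheses class with $K$ feature values and a finite label alphabet, and let $C$ be its largest capacity over fixed feature sequences of length $n$. We construct an on-line learner whose redundancy, under every feedback rule, is at most**

$$\frac{e}{e-1}\,C+\frac K2\ln\Big(1+\frac CK\Big)+3K .$$

**In the worst case over classes, label alphabets and horizons, this is tight up to $16K+2C/\sqrt K$. Hence the constant $e/(e-1)$ is optimal as $K$ and $C/K$ grow, and the second term is also optimal when $K\ll C\le K^{3/2}$. For product classes whose components have memory, the worst-case ratio of redundancy to capacity is exactly $K$.**

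## I. Introduction

In the stochastic setting of universal prediction, the data come from an unknown member of a known class. A predictor is judged by its *redundancy*, its expected log-loss in excess of that of the true source. The minimax redundancy equals the capacity of the channel from the parameter to the data [2], [3], [4].

Shayovitz and Feder [1] extended this equality to on-line learning with a product class. There the features split the labels into $K$ sub-sequences, each with its own parameter. For a fixed feature sequence, the minimax redundancy is the sum of $K$ capacities. The optimal learner is a product of mixtures, as in [5] and [6], with priors that depend on the whole feature sequence.

The features in [1] may come from any finite state machine, but the machine does not read the labels. In many problems it does. The state of a Markov chain is its previous label, and the track for the next horse race may be chosen by the last winner. Such a machine can leave a sub-sequence as soon as it has nothing more to reveal, and spend the remaining time elsewhere. *By how much can the redundancy exceed the capacity when the features depend on past labels?*

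Several works are related to this question. Vituri and Feder [7] give a directed information formula for i.i.d. features of known law. For individual sequences, Liu, Attias and Roy [8] express the minimax regret through Shtarkov sums over feature trees. Neither compares adaptive features with fixed ones. Foster, Han, Qian and Rakhlin [9] convert offline estimators into on-line ones for metric-like losses. In their more restrictive oracle model, the error is multiplied by a factor of order $\min\{\ln|\Theta|,K\}$. Voitovych, Shetty, Golowich and Rakhlin [10] learn VC classes from dependent features by simulating i.i.d. samples from the time-averaged feature law, and obtain mistake bounds up to constant factors. To our knowledge, no bound on the redundancy under feedback by a constant times the fixed-sequence capacity, plus a term of lower order, was available for general classes.

In this paper we prove such a bound for every memoryless class, with or without product structure. The factor is $e/(e-1)$, and the additive term does not depend on the horizon or on the label alphabet. A matching lower bound uses a single $K$-state machine that is known to the learner.

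The constant $e/(e-1)$ is familiar from continuous greedy maximization [11], the correlation gap [12] and the adaptivity gap for independent stochastic items [13]. Our exponential weights and the basic lower bound example follow that line of work. Its theorems do not apply here, because the parameter couples all the labels and the rule may depend on the parameter. We also borrow the variational bound for mixtures (see [14]), the view of redundancy increments as estimation risks [15], and the device of letting a predictor's design include the test feature (see [16]). Like [10], we use virtual i.i.d. features.

## II. Problem Definition and Main Result

The features take values in $[K]=\{1,\dots,K\}$, with $K\ge2$. The labels take values in a finite set $\mathcal Y$. Logarithms are natural, and

$$\gamma_n=\frac1{1-(1-1/n)^n}\;\le\;\gamma=\frac e{e-1}\approx1.582 .$$

### A. Hypotheses Class Definition

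A *memoryless class* is any family of kernels $\{p^\theta(y|x):\theta\in\Theta\}$. Given the past and $x_t$, the label $y_t$ has law $p^\theta(\cdot|x_t)$. For a fixed sequence $x^n$ we write $p^\theta(y^n|x^n)=\prod_tp^\theta(y_t|x_t)$, and define

$$C(x^n)=\sup_\pi I(\theta;Y^n|X^n=x^n),\qquad C_n=\max_{x^n}C(x^n).$$

The supremum is over finitely supported priors. We use the redundancy capacity theorem in the following form, valid for arbitrary $\Theta$ [2], [3], [4], [17]:

$$C(x^n)=\min_{Q}\sup_\theta D\big(p^\theta(\cdot|x^n)\,\|\,Q\big).\tag{1}$$

In a *product class* [1], the parameter is $(\theta_1,\dots,\theta_K)\in\Theta^K$. The labels with feature $j$ are the successive outputs of a source $p^{\theta_j}$, and the $K$ sources are independent given the parameter. These component sources may have memory. If $\Gamma(m)$ is the capacity of $m$ outputs of one component and $n_j$ counts the occurrences of $j$ in $x^n$, then [1]

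$$C(x^n)=\sum_{j=1}^K\Gamma(n_j).\tag{2}$$

### B. Minimax Redundancy Definition

A *feature rule* $\sigma$ draws each $x_t$ from a law that depends on $(x^{t-1},y^{t-1})$. A learner $q$ knows the class and $n$, and predicts by $q_t(y_t|x^t,y^{t-1})$. Its redundancy is

$$R(q;\theta,\sigma)=E\sum_{t=1}^n\ln\frac{p^\theta(Y_t|X_t)}{q_t(Y_t|X^t,Y^{t-1})}.$$

For components with memory, the numerator is also conditioned on the earlier labels of the same sub-sequence. The minimax redundancy under feedback is

$$R_n=\inf_q\sup_{\theta,\sigma}R(q;\theta,\sigma).$$

The rule may therefore depend on $\theta$. Fixed sequences are special rules, so $R_n\ge C_n$. We write $N_j$ for the number of times that feature $j$ occurs.

Finally, let $\Phi(K,C)$ be the supremum of $R_n$ over all horizons, all finite label alphabets, and all memoryless classes with $K$ feature values and $C_n\le C$.

### C. Main Result

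**Theorem 1: Redundancy and Capacity Under Feedback.**

1) Every memoryless class satisfies
$$R_n\le\gamma C_n+\frac K2\ln\Big(1+\frac{C_n}K\Big)+3K .$$

2) For every $C\ge0$,
$$\Phi(K,C)\ge\gamma C+\frac K2\ln\Big(1+\frac CK\Big)-13K-\frac{2C}{\sqrt K}.$$
This holds even if the features come from one label-driven $K$-state machine known to the learner.

The construction behind the upper bound also converts any predictor that sees all the features in advance into an on-line learner.

**Theorem 2: From Independent Features to Arbitrary Features.** Fix a memoryless class, a distribution $V$ on $[K]^n$, and a distribution $Q(\cdot|x^n)$ on $\mathcal Y^n$ for each $x^n$. There is a learner $q$ such that, for all $\theta$ and $\sigma$,

$$R(q;\theta,\sigma)\le D(\mu^n\|V)+\gamma_n\,E_{X^n\sim\mu^n}D\big(p^\theta(\cdot|X^n)\,\|\,Q(\cdot|X^n)\big).$$

Here $\mu(j)=E[N_j]/n$ is computed under $(\theta,\sigma)$, and $\mu^n$ is the i.i.d. law. For each $n$, no constant smaller than $\gamma_n$ is valid for all $K$ and all classes.

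**Theorem 3: Product Classes.**

1) If the components are memoryless, then $R_n\le(2-1/n)C_n$, and a learner that processes the sub-sequences separately achieves this. For every integer $L\ge1$ there is such a class with three labels, $n=KL$, and
$$R_n\ge\gamma_L\Big(1-\frac1{2\sqrt K}\Big)C_n>0 .$$

2) If the components may have memory, then $R_n\le KC_n$. The factor $K$ cannot be reduced, even for binary labels.

### D. Observations

By Theorem 1, $\Phi(K,C)/C\to\gamma$ whenever $K$ and $C/K$ both tend to infinity. For $C\le K^{3/2}$, it determines $\Phi$ to within $O(K)$, logarithmic term included. The lower bound uses label alphabets that grow with $K$ and $C$. Theorem 3 shows that the factor $\gamma$ already appears, in the limit, in the class of [1] with three labels.

General classes cannot satisfy a purely multiplicative bound. For noiseless thresholds on $K=2^n$ points, binary search forces a redundancy of $n\ln2$, while $C_n\le\ln(n+1)$.

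If the mean frequency $\mu$ is known, take $V=\mu^n$ in Theorem 2. The first term vanishes and $K$ disappears from the bound. Thus features with mean frequency $\mu$, however dependent, cost at most $\gamma_n$ times as much as i.i.d. features from $\mu$ that are disclosed in advance.

Theorem 2 also applies to any class of stationary Markov chains on $[K]$. Take $x_t=y_{t-1}$, so that $\mu$ is the stationary law. Let $V\cdot Q$ be the minimax distribution for $n$ independent copies of the pair $(Y_0,Y_1)$. By the chain rule and $\gamma_n\ge1$, the minimax redundancy of $Y_1,\dots,Y_n$ given $Y_0$ is at most $\gamma_n$ times that of $n$ independent transitions. No mixing assumption is needed.

## III. Proofs of the Redundancy Capacity Bounds with Feedback

We first bound the maximin redundancy from below. We then build a mixture of experts, which proves Theorem 2, and run it on blocks of labels to obtain the upper bound of Theorem 1. Product classes are treated last.

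### A. Lower Bound on the Maximin Redundancy

Suppose that the features are a fixed function of the past labels. A learner then defines a distribution on $\mathcal Y^n$, so its average redundancy under any prior is at least $I(\theta;Y^n)$. All our lower bounds use this fact.

*The class.* Fix an integer $L\ge1$, and put $n=KL$, $s=\lceil\sqrt L\rceil$ and $h=\lfloor L/(2s)\rfloor$. Let $\mathcal A$ be the set of vectors $a$ with

$$a_j=L+sk_j,\qquad k_j\in\{-h,\dots,h\},\qquad\sum_jk_j=0 .$$

Then $L/2\le a_j\le3L/2$ and $\sum_ja_j=n$.

A sum of $K$ independent uniform variables on $\{-h,\dots,h\}$ is symmetric and unimodal, so zero is the most likely of its $2hK+1$ values. Hence $|\mathcal A|\ge(2h+1)^{K-1}/K$. Since $2h+1\ge\max\{1,L/s-1\}\ge\sqrt L/4$,

$$\ln|\mathcal A|\ge\frac{K-1}2\ln L-3K.\tag{3}$$

A parameter is $\theta=(a,\omega_1,\dots,\omega_K)$, with $a\in\mathcal A$ and $\omega_j\in\{0,1\}^{a_j}$. Under feature $j$, the label is $(a,\omega_j)$ with probability $1/a_j$. Otherwise it is the erasure $(a,*)$.

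*The machine.* The feature is the state of the machine, which starts at $1$. It stays in place after an erasure, and otherwise moves from $j$ to $\min\{j+1,K\}$.

Take $a$ uniform and, given $a$, the strings uniform. The first label discloses $a$. Given $a$, the erasure pattern is independent of the strings. So $I(\theta;Y^n)$ is $\ln|\mathcal A|$ plus $\ln2$ times the expected total length of the strings disclosed.

Given $a$, the time $T$ needed to disclose all the strings is a sum of independent geometric variables with means $a_j$. Thus $ET=n$ and $\operatorname{Var}T\le\sum_ja_j^2\le9KL^2/4$. Each step up to time $T$ discloses $a_j$ new bits with probability $1/a_j$, which is one bit on average. The expected length disclosed by time $n$ is therefore

$$E\min\{n,T\}=n-\tfrac12E|T-n|\ge KL-\tfrac34L\sqrt K.\tag{4}$$

Together with (3), this gives

$$R_n\ge\Big(KL-\tfrac34L\sqrt K\Big)\ln2+\frac{K-1}2\ln L-3K.\tag{5}$$

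*The capacity.* Fix $x^n$ with counts $n_j$. Let $Q_a$ be the uniform mixture of the laws $p^\theta(\cdot|x^n)$ whose parameter begins with $a$. Each of these laws has divergence

$$c_a=\ln2\sum_ja_j\big(1-(1-1/a_j)^{n_j}\big)$$

from $Q_a$. Mixing the $Q_a$ with weights proportional to $e^{c_a}$ and using (1) gives

$$C(x^n)\le\ln\sum_{a\in\mathcal A}e^{c_a}.\tag{6}$$

For integers $\alpha,\nu\ge1$,

$$e^{-\nu/\alpha}-(1-1/\alpha)^\nu\le\frac{\nu e^{-(\nu-1)/\alpha}}{2\alpha^2}\le\frac1{2\alpha},$$

and the left side vanishes for $\nu=0$. Also,

$$1-e^{-v}=\frac1\gamma+\frac{v-1}e-\frac{\psi(v-1)}e,\qquad\psi(d)=e^{-d}+d-1 .$$

We have $\psi(d)\ge\frac13\min\{d^2,|d|\}$, by Taylor's formula for $d\le1$ and by convexity for $d\ge1$.

Put $\Delta_j=|n_j-a_j|/s$. Since $s^2\ge L\ge2a_j/3$ and $s\ge1$,

$$\frac{\ln2}e\,a_j\,\psi\Big(\frac{n_j}{a_j}-1\Big)\ge\frac{\min\{\Delta_j^2,\Delta_j\}}{20}\ge\frac{\Delta_j-1}{20}.$$

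Apply the expansion with $v=n_j/a_j$. The linear terms cancel because $\sum_j(n_j-a_j)=0$, and we obtain

$$c_a\le\frac{KL\ln2}\gamma+K-\frac1{20}\sum_j\Delta_j .$$

The sum of $e^{-\Delta_j/20}$ over all $a_j\in L+s\mathbb Z$ is at most $2/(1-e^{-1/20})<e^4$. So (6) yields

$$C_n\le\frac{KL\ln2}\gamma+5K.\tag{7}$$

*Choice of $L$.* If $C<6K$, the bound in part 2 of Theorem 1 is negative and there is nothing to prove. Otherwise let

$$L=\Big\lfloor\frac{\gamma(C-5K)}{K\ln2}\Big\rfloor .$$

Then $C_n\le C$ by (7). Moreover,

$$\gamma C-9K\le KL\ln2\le\gamma C,\qquad L\ge\frac CK-5\ge\frac{1+C/K}7 .$$

The second chain implies

$$\frac{K-1}2\ln L\ge\frac K2\ln\Big(1+\frac CK\Big)-K-\frac C{2K}.$$

Substitute these bounds in (5). Since $\frac34\gamma+\frac12<2$, part 2 of Theorem 1 follows. ∎

### B. A Mixture of Experts

Let $f(\cdot|j)$ be a distribution on $\mathcal Y^b$ for each $j$. Its *block predictor* cuts each sub-sequence into consecutive blocks of length $b$. It predicts a label with feature $j$ by conditioning $f(\cdot|j)$ on the earlier labels of the same block. Throughout, conditional distributions on null events are defined arbitrarily. We write $p^\theta_b(\cdot|j)$ for the law of $b$ independent labels with feature $j$.

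**Lemma 1.** For a memoryless class and any $(\theta,\sigma)$, the block predictor has redundancy at most

$$\sum_jE\lceil N_j/b\rceil\;D\big(p_b^\theta(\cdot|j)\,\|\,f(\cdot|j)\big).$$

*Proof.* Generate the labels by drawing an independent i.i.d. stream for each feature in advance, and reading its symbols in order. Consider one block $B^b$ of stream $j$, and let

$$g_k=D\big(p^\theta(\cdot|j)\,\|\,f(\cdot|j,B^{k-1})\big)\ge0 .$$

Whether $B_k$ is read does not depend on $B_k,\dots,B_b$. The expected contribution of the block is therefore

$$\sum_kE\big[1\{B_k\text{ is read}\}\,g_k\big]\le\sum_kE\big[1\{B_1\text{ is read}\}\,g_k\big]=P(B_1\text{ is read})\sum_kEg_k .$$

The last sum is the divergence in the statement, by the chain rule. The probabilities, summed over the blocks of stream $j$, give $E\lceil N_j/b\rceil$. ∎

The next lemma is the main step. Each expert is the given predictor $Q$, frozen after it has seen part of a virtual sample.

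**Lemma 2.** Fix a memoryless class, $m\ge1$, a distribution $V$ on $[K]^m$, and distributions $Q(\cdot|x^m)$ on $\mathcal Y^m$. There are finitely many kernels $f_u(y|j)$ and a prior $W(u)$ with the following property. For every $\theta$ and every distribution $\mu$ on $[K]$, some distribution $\rho(u)$ satisfies

$$D(\rho\|W)+m\,E_{u\sim\rho}\sum_j\mu(j)D\big(p^\theta(\cdot|j)\,\|\,f_u(\cdot|j)\big)\le D(\mu^m\|V)+\gamma_mr_m,\tag{8}$$

where $r_m=E_{X^m\sim\mu^m}D\big(p^\theta(\cdot|X^m)\,\|\,Q(\cdot|X^m)\big)$.

*Proof.* For $0\le t\le m-1$, let

$$w_t=\frac{\gamma_m}m\Big(1-\frac1m\Big)^{m-1-t},$$

with $0^0=1$. These weights sum to one and satisfy

$$mw_{t-1}=(m-1)w_t,\qquad mw_{m-1}=\gamma_m.\tag{9}$$

An index is a triple $u=(t,\xi^m,z^t)$, with $0\le t<m$, $\xi^m\in[K]^m$ and $z^t\in\mathcal Y^t$. Let $Q_t(\cdot|\xi^m)$ be the marginal of $Q(\cdot|\xi^m)$ on the first $t$ labels. Let $\xi^m[j]$ be $\xi^m$ with its coordinate $t+1$ replaced by $j$. Define

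$$W(u)=w_tV(\xi^m)Q_t(z^t|\xi^m),\qquad f_u(y|j)=\frac{Q_{t+1}(z^t,y\,|\,\xi^m[j])}{Q_t(z^t\,|\,\xi^m[j])}.$$

Neither depends on $\theta$ or $\mu$. Given $\theta$ and $\mu$, choose

$$\rho(u)=w_t\,\mu^m(\xi^m)\,p^\theta(z^t|\xi^t).$$

We may assume that the right side of (8) is finite. Put

$$r_t=E_{\xi^m\sim\mu^m}D\big(p^\theta(\cdot|\xi^t)\,\|\,Q_t(\cdot|\xi^m)\big),$$

so that $0=r_0\le r_1\le\dots\le r_m<\infty$. By the chain rule,

$$D(\rho\|W)=D(\mu^m\|V)+\sum_tw_tr_t.\tag{10}$$

Now fix $t$. Draw $(\xi^m,z^t)$ from $\rho(\cdot|t)$, and draw $J\sim\mu$ independently. The labels $z^t$ depend only on $\xi^t$. Hence $(\xi^m[J],z^t)$ has the same law as $(\xi^m,z^t)$, and $J$ is its feature at position $t+1$. The chain rule then gives

$$E\,D\big(p^\theta(\cdot|J)\,\|\,f_u(\cdot|J)\big)=r_{t+1}-r_t.\tag{11}$$

By (10) and (11), the left side of (8) equals

$$D(\mu^m\|V)+\sum_{t=0}^{m-1}w_t\big(mr_{t+1}-(m-1)r_t\big).$$

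By (9) and $r_0=0$, the sum telescopes to $\gamma_mr_m$. ∎

Given on-line predictors $q_u$ and a prior $W$, let $q$ be their Bayes mixture. This is the on-line learner with

$$\prod_tq_t=\sum_uW(u)\prod_tq_{u,t}.$$

For any $\rho$, Jensen's inequality gives $\ln\prod_tq_t\ge E_{u\sim\rho}\ln\prod_tq_{u,t}-D(\rho\|W)$ on every sequence. Taking expectations,

$$R(q;\theta,\sigma)\le D(\rho\|W)+E_{u\sim\rho}R(q_u;\theta,\sigma).\tag{12}$$

The distribution $\rho$ enters only the analysis, so it may depend on $(\theta,\sigma)$.

*Proof of Theorem 2.* Use Lemma 2 with $m=n$, and let $q_u$ predict by $f_u(\cdot|x_t)$. Lemma 1 with $b=1$ gives

$$R(q_u;\theta,\sigma)\le n\sum_j\mu(j)D\big(p^\theta(\cdot|j)\,\|\,f_u(\cdot|j)\big).$$

The bound now follows from (12) and (8).

For optimality, take $K\ge n$, $\theta\in\{0,1\}^K$, the noiseless label $y=\theta_x$, and the features $x_t=t$. Every learner has redundancy at least $n\ln2$ for some $\theta$. Here $\mu$ is uniform on $[n]$. Take $V=\mu^n$, and let $Q$ be the uniform mixture over $\theta$. Then $D(p^\theta(\cdot|x^n)\|Q(\cdot|x^n))$ is $\ln2$ times the number of distinct features in $x^n$. Its mean under $\mu^n$ is $n\ln2/\gamma_n$. ∎

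### C. Upper Bound on the Minimax Redundancy

With $\mu$ unknown, Theorem 2 pays a term that grows with $n$. We remove this dependence by grouping the labels into blocks, so that the virtual sample has only about $C_n+K$ features. Two standard estimates are needed.

First, $C_m/m$ is non-increasing, by the argument for Han's inequality. Fix a prior and $x^m$, and let $Y_{-i}$ be $Y^m$ without $Y_i$. The labels are independent given $\theta$, so

$$\sum_iI(\theta;Y_i|Y_{-i})\le\sum_iI(\theta;Y_i|Y^{i-1})=I(\theta;Y^m).$$

Therefore

$$(m-1)I(\theta;Y^m)\le\sum_iI(\theta;Y_{-i})\le mC_{m-1}.\tag{13}$$

Second, let $V$ be the Krichevsky–Trofimov distribution [18] on $[K]^m$. For a sequence with counts $m_j$, it is

$$V(\xi^m)=\frac{\prod_j\prod_{i=0}^{m_j-1}(i+1/2)}{\prod_{i=0}^{m-1}(i+K/2)} .$$

We have $\mu^m(\xi^m)\le\prod_j(m_j/m)^{m_j}$, together with

$$\ln(i+\tfrac12)\ge\int_i^{i+1}\ln v\,dv,\qquad\ln(i+\tfrac K2)\le\int_i^{i+1}\ln(v+\tfrac K2)\,dv .$$

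Summing these inequalities gives, for every $\mu$,

$$D(\mu^m\|V)\le m\ln\Big(1+\frac K{2m}\Big)+\frac K2\ln\Big(1+\frac{2m}K\Big)\le\frac K2+\frac K2\ln\Big(1+\frac{2m}K\Big).\tag{14}$$

*Proof of part 1 of Theorem 1.* If $C_n=0$, all the kernels coincide and $R_n=0$. Otherwise set

$$b=\Big\lceil\frac n{C_n}\Big\rceil,\qquad m=\Big\lfloor\frac{n+K(b-1)}b\Big\rfloor .$$

Then

$$n\le mb\le n+\frac{Kn}{C_n},\qquad m\le C_n+K.\tag{15}$$

Apply Lemma 2 to the memoryless class $\{p_b^\theta\}$, whose labels lie in $\mathcal Y^b$. Take $V$ as in (14), and let $Q(\cdot|\xi^m)$ be the minimizer in (1). A sequence of $m$ features for this class is a sequence of $mb$ features for the original one. So (13) and (15) give, for all $\theta$ and $\mu$,

$$r_m\le C_{mb}\le\frac{mb}nC_n\le C_n+K.\tag{16}$$

Let $q$ be the Bayes mixture, with prior $W$, of the block predictors of the kernels $f_u$.

Fix $(\theta,\sigma)$. On every sequence, $\sum_j\lceil N_j/b\rceil\le m$. Hence there is a distribution $\mu$ with $m\mu(j)\ge E\lceil N_j/b\rceil$ for all $j$. By (12) and Lemma 1, $R(q;\theta,\sigma)$ is at most the left side of (8) for this $\mu$. Using (14), (15) and (16),

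$$R(q;\theta,\sigma)\le\gamma(C_n+K)+\frac K2+\frac K2\ln\Big(3+\frac{2C_n}K\Big).$$

Since $\gamma+\frac12+\frac12\ln3<3$, the claim follows. ∎

### D. Product Classes

*Proof of part 1 of Theorem 3.* Put $\beta=C_n/n$, and let $b\ge1$ be the least integer with $\Gamma(b)\le\beta b$. It exists because $\Gamma(n)\le C_n$.

We claim that $K(b-1)\le n-1$. Otherwise there are counts $n_j\le b-1$ with sum $n$. Every positive $n_j$ has $\Gamma(n_j)>\beta n_j$, so (2) gives a capacity larger than $\beta n=C_n$, a contradiction.

Use the block predictor of the minimax distribution for $b$ outputs of one component. By Lemma 1, its redundancy is at most

$$\Gamma(b)\sum_jE\lceil N_j/b\rceil\le\beta\big(n+K(b-1)\big)\le\Big(2-\frac1n\Big)C_n .$$

For the lower bound, let $\theta_j\in\{0,1\}$. The label equals $\theta_j$ with probability $1/L$ and is an erasure otherwise. Then $\Gamma(k)=(1-(1-1/L)^k)\ln2$, which is concave in $k$. For $n=KL$, (2) gives $C_n=K\ln2/\gamma_L$.

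Run the machine of Section III-A. Now $ET=n$ and $\operatorname{Var}T\le KL^2$. As in (4), the expected number of bits disclosed is

$$\frac{E\min\{n,T\}}L\ge K-\frac{\sqrt K}2 .$$

The uniform prior gives $R_n\ge(K-\sqrt K/2)\ln2$, as claimed. ∎

*Proof of part 2 of Theorem 3.* Predict each sub-sequence with the minimax distribution for $n$ outputs of one component. The conditional divergences along a stream are non-negative, and their expected sum over $n$ outputs is at most $\Gamma(n)$. As in Lemma 1, reading only part of the stream cannot increase the sum. Hence $R_n\le K\Gamma(n)\le KC_n$.

For sharpness, let $\theta_j\in\{0,1\}$ and $n=2K-1$. The first output of component $j$ is $1$ with probability $\varepsilon$ and $0$ otherwise. If it is $1$, the $K$-th output equals $\theta_j$. All other outputs are $0$. Then $\Gamma(k)=0$ for $k<K$, and $\Gamma(k)=\varepsilon\ln2$ for $k\ge K$. Only one sub-sequence can reach length $K$, so $C_n=\varepsilon\ln2$.

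Consider the rule that tries the features in turn and stays with the first one whose first label is $1$. Such a feature exists with probability $1-(1-\varepsilon)^K$, and it then receives at least $K$ labels. The uniform prior gives

$$\frac{R_n}{C_n}\ge\frac{1-(1-\varepsilon)^K}\varepsilon ,$$

which tends to $K$ as $\varepsilon\to0$. ∎

## IV. Conclusion

The equality between redundancy and capacity in [1] fails once the features depend on past labels. For memoryless classes with $K$ feature values, the loss is at most a factor $e/(e-1)$ and an additive term $\frac K2\ln(1+C/K)+3K$. In the worst case over classes and label alphabets, the resulting bound is exact to within $O(K)$ for $C\le K^{3/2}$. For product classes with memory, the factor can approach $K$.

Two constants remain undetermined. For fixed $K$ and $C\to\infty$, we have only placed the limit points of $\Phi(K,C)/C$ between $\gamma-2/\sqrt K$ and $\gamma$. For memoryless product classes, the best bound on $R_n/C_n$ with no additive term lies between $\gamma$ and $2$. We also make no claim of computational efficiency, since the learner of Theorems 1 and 2 mixes exponentially many experts.
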